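# Oracle Equivalence of Generalized Posteriors for Causal Inference in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Bayesian inference for a causal effect updates a prior with a loss that contains estimated nuisances. Javurek, Frauen, Wang and Feuerriegel showed that, for Neyman-orthogonal losses and nuisance error $r_n$, this feasible posterior is within $O_P(\sqrt n\,r_n^2)+o_P(1)$ of the oracle posterior in total variation. Their theorem assumes Bernstein–von Mises approximations and covers only finite-dimensional parameters or projections. We prove finite-sample bounds for the *entire* posterior of a function-valued estimand, without any Gaussian approximation. For log-concave priors and strongly convex orthogonal losses, including those of the DR- and R-learners, the expected distance is at most $C\sqrt n\,r_n(r_n+\bar s_n)$, where $\bar s_n$ is the pointwise spread of the oracle posterior. We also prove a minimax lower bound for any procedure that tries to reproduce the oracle posterior. For the DR-learner with Gaussian series priors, the two bounds match: the rule $r_n=o(n^{-1/4})$ suffices for the entire posterior exactly when the prior smoothness is at least half the covariate dimension. Finally, we give a bound for arbitrary priors and show that, without log-concavity, even $n^{-1/2}$-accurate nuisances can be insufficient.

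## 1 Introduction

A posterior for the conditional average treatment effect (CATE) is used to answer many questions at once. One may ask how large the greatest effect is, which subgroup benefits, or whether anyone is harmed. These questions concern the whole function, and they are often chosen after the data have been seen.

Javurek et al. [1] construct such posteriors by placing a prior on the estimand and updating it with a cross-fitted orthogonal loss. Their main theorem compares this *feasible* posterior with the *oracle* posterior, which uses the true nuisances:
$$\mathrm{TV}(q_{\rm fe},q_{\rm or})=O_P(\sqrt n\,r_n^2)+o_P(1).\tag{1}$$
In fixed dimension, (1) assumes a Bernstein–von Mises (BvM) theorem for the oracle. For function-valued estimands, it concerns one fixed finite-dimensional projection. In that case it assumes root-$n$ BvM theorems for both posteriors, as well as a second-order bound on the distance between their centers.

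In this paper, we determine when the two posteriors agree *as distributions on the function space*.

• **The entire posterior.** Our bounds hold for every $n$, have no unspecified remainder, and control all posterior probabilities simultaneously.

• **Three product rates.** For the DR-learner with propensity error $r_e$, outcome-regression error $r_m$ and posterior spread $\bar s_n$, the bound is
$$\sqrt n\,(r_er_m+r_e\bar s_n+r_m\bar s_n).$$
The first product is familiar from double machine learning. The other two are negligible in fixed dimension but can dominate for functions.

Our main **contributions** are: **(1)** We prove a stability bound for log-concave priors in any dimension (Theorem 1). **(2)** We prove a minimax lower bound that matches it for Gaussian series priors (Theorem 2 and Corollary 2). **(3)** We prove a bound for arbitrary priors and non-convex losses, and show that its extra factor is necessary (Theorem 3 and Proposition 1). We also sharpen the two cases treated in [1] (Proposition 2).

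## 2 Related Work

**Orthogonal learning:** Double machine learning [2], orthogonal statistical learning [3], and the R- and DR-learners [4, 5] give conditions under which a point estimator attains its oracle rate or limit law. Structure-agnostic lower bounds [6, 7] show that the product $r_er_m$ is unavoidable for scalar effects. Our lower bound uses their formulation and the random-sign mixtures of [7, 8]. *However, these works concern the estimand, whereas our target is the oracle posterior itself.*

**Bayesian inference with estimated nuisances:** Generalized posteriors were formalized in [9], and [1] is the closest work to ours. Related guarantees exist for corrected posteriors [10], for debiased amortized posteriors [11], and for the Bayesian bootstrap (see the account of work by Sabbagh et al. in [1, Appendix C]). *These results are asymptotic and concern low-dimensional targets.*

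**Stability of Gibbs measures:** Deterministic perturbation bounds for posteriors [12] do not use the cancellation that orthogonality provides. Our key lemma uses replicas, one-coordinate resampling and the Brascamp–Lieb inequality, which are standard tools for disordered log-concave measures [13]. Conditioning the disorder on a sampled configuration is also used in spin glass theory, for example in [14]. The proof of Theorem 3 uses localized PAC-Bayesian arguments [15, 16] under a moment condition like that of [17].

**Research gap:** We know of no earlier rate, upper or lower, for the total variation distance between the entire feasible and oracle posteriors of a function-valued causal estimand.

## 3 Problem Setup

**Notation:** We write $\|\cdot\|_p$ for the $L^p$ norm under the covariate law and $|\cdot|$ for the Euclidean norm. The symbol $\mathbb E$ averages over the data, while $E_q$ and $\mathrm{Var}_q$ refer to $\theta\sim q$. Positive constants $c,C$ may change from line to line.

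**Setting:** The observations $O_1,\dots,O_n$ are i.i.d. and contain covariates $X_i$. Unless stated otherwise, $\theta$ is a real function of $x$, and $(\theta,x)\mapsto\theta(x)$ is measurable. The estimand is $\theta^\star$. We fix a prior $\pi$, which may depend on $n$, a loss $\ell(O;\theta,\eta)$, and a learning rate $\omega>0$.

**Nuisances:** The indices are split into fixed folds $I_1,\dots,I_K$, and $\hat\eta^{(-k)}$ is fitted without fold $k$. Put $\hat\eta_i=\hat\eta^{(-k)}$ for $i\in I_k$. The set $\mathcal H$ contains the truth $\eta_0$ and all possible values of these estimates. The two posteriors are
$$q_{\rm or}(d\theta)\propto e^{-\omega\sum_i\ell(O_i;\theta,\eta_0)}\pi(d\theta),\qquad q_{\rm fe}(d\theta)\propto e^{-\omega\sum_i\ell(O_i;\theta,\hat\eta_i)}\pi(d\theta).$$

**Assumptions:** Our main theorem uses the following conditions.

**(A1) (Log-concave prior).** For all $x_1,\dots,x_n$, the prior law of $(\theta(x_1),\dots,\theta(x_n))$ is log-concave, possibly supported on an affine subspace.

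**(A2) (Curvature).** We have $\ell(O;\theta,\eta)=l(O;\theta(X),\eta)$, where $t\mapsto l(O;t,\eta)$ is $C^1$ and $\kappa$-strongly convex for each $\eta\in\mathcal H$.

**(A3) (Envelopes).** Let $\psi=\partial_tl$ and $\Delta_\eta(O;t)=\psi(O;t,\eta)-\psi(O;t,\eta_0)$. There are functions $\rho_\eta\ge0$ and $M=M(O)\ge1$, with $\mathbb E[M^4\mid X]\le B^4$, such that, writing $t^\star=\theta^\star(X)$,
$$|\psi(O;t,\eta_0)|\le M+B|t-t^\star|,\qquad |\Delta_\eta(O;t^\star)|\le\rho_\eta(X)M,$$
$$|\Delta_\eta(O;t)-\Delta_\eta(O;t^\star)|\le\rho_\eta(X)M|t-t^\star|.$$

Condition (A1) includes Gaussian processes, series priors with independent Laplace or uniform coefficients, and their restrictions to convex sets of positive mass. The function $\rho_\eta$ is the pointwise nuisance error. The *score bias* is
$$b_\eta(x)=\mathbb E[\Delta_\eta(O;\theta^\star(X))\mid X=x].$$
We call the loss *orthogonal* if $|b_\eta|\le B\rho_\eta^2$. We call it a *pseudo-outcome loss* if $l=\frac12(Z(O;\eta)-t)^2$.

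In the following examples, $O=(X,A,Y)$ with binary $A$. The propensity $e$ and its estimate are bounded away from $0$ and $1$. All outcome regressions and their estimates are bounded, as is $\mathbb E[Y^8\mid X]$. The estimand $\theta^\star$ is the CATE.

■ **Example 1 (DR-learner).** Let $m_a(x)=\mathbb E[Y\mid A=a,X=x]$ and
$$Z=m_1-m_0+\Big(\frac Ae-\frac{1-A}{1-e}\Big)(Y-m_A).$$
Then (A2)–(A3) hold with $M=C(1+|Y|)$ and $\rho_{\hat\eta}=|\hat e-e|+\sum_a|\hat m_a-m_a|$. The loss is orthogonal because
$$b_{\hat\eta}=-(\hat e-e)\Big(\frac{\hat m_1-m_1}{\hat e}+\frac{\hat m_0-m_0}{1-\hat e}\Big).$$

■ **Example 2 (R-learner).** Let $\mu(x)=\mathbb E[Y\mid X=x]$ and $l=\frac12(Y-\mu-(A-e)t)^2$. Then (A2)–(A3) hold with $M=C(1+|Y|)$ and $\rho_{\hat\eta}=|\hat e-e|+|\hat\mu-\mu|$. Here $b_{\hat\eta}=(\hat e-e)^2\theta^\star-(\hat e-e)(\hat\mu-\mu)$, so this loss is also orthogonal.

## 4 Why stability of the entire posterior is difficult

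For a pseudo-outcome loss, $q_{\rm fe}$ is the exponential tilt of $q_{\rm or}$ by $\omega\sum_i(\hat Z_i-Z_i)\theta(X_i)$. Three issues arise.

**(1) A Gaussian approximation is generally unavailable.** In infinite dimensions the prior remains influential, so we cannot reduce the problem to comparing two Gaussian centers.

**(2) The perturbation is large.** The vector $\hat Z-Z$ has length of order $\sqrt n\,r_n$. A direct application of the logarithmic Sobolev inequality gives only this rate, with no benefit from orthogonality.

**(3) The perturbation and the posterior are dependent.** Both depend on the same $O_i$, and cross-fitting does not remove this dependence. Proposition 1 shows that it can destroy stability. Lemma 2 shows that, under log-concavity, it costs only a constant factor.

## 5 Theoretical results

We treat log-concave priors in §5.1, lower bounds in §5.2, and arbitrary priors in §5.3. In §5.4 we return to the two cases of [1].

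### 5.1 Log-concave priors

Define the oracle spread at $X_i$ by
$$s_i^2=\begin{cases}\mathrm{Var}_{q_{\rm or}}\theta(X_i)&\text{for a pseudo-outcome loss},\\ E_{q_{\rm or}}(\theta(X_i)-\theta^\star(X_i))^2&\text{otherwise},\end{cases}$$
and put $\bar s_n=(\mathbb Es_1^4)^{1/4}$. These quantities do not involve the nuisance estimates. Write $b_i=b_{\hat\eta_i}(X_i)$, $\rho_i=\rho_{\hat\eta_i}(X_i)$ and $M_i=M(O_i)$.

**Theorem 1 (Stability of the entire posterior).** *Under (A1)–(A3), there is $C=C(\kappa,B,\omega,K)$ such that, for every $n$,*
$$\mathbb E\,\mathrm{TV}(q_{\rm fe},q_{\rm or})^2\le C\,\mathbb E\,\mathrm{Var}_{q_{\rm or}}\Big(\sum_ib_i\theta(X_i)\Big)+C\sum_i\mathbb E[\rho_i^2M_i^4s_i^2].\tag{2}$$
*The variance in the first term is at most $(\omega\kappa)^{-1}\sum_ib_i^2$.*

*Proof.* See Appendix A.2. ∎

**Corollary 1.** *Suppose also that the loss is orthogonal, $\mathbb E[M^8\mid X]\le B^8$, and $\mathbb E\|\rho_{\hat\eta^{(-k)}}\|_4^4\le r_n^4$ for all $k$. Then*
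$$\mathbb E\,\mathrm{TV}(q_{\rm fe},q_{\rm or})\le C\sqrt n\,r_n(r_n+\bar s_n).\tag{3}$$
*In particular, the entire posteriors merge if $r_n=o(n^{-1/4})$ and $\bar s_n=O(n^{-1/4})$.*

*Proof.* Since $O_i$ is independent of $\hat\eta_i$, we have $\mathbb Eb_i^2\le B^2r_n^4$. By Cauchy–Schwarz, $\mathbb E[\rho_i^2M_i^4s_i^2]\le B^4r_n^2\bar s_n^2$. ∎

If the nuisance error is only $O_P(r_n)$, then (3) holds in the $O_P$ sense. To see this, replace $\hat\eta^{(-k)}$ by $\eta_0$ whenever its error exceeds a large multiple of $r_n$.

■ **Example 1 (DR-learner).** Let $r_e$ and $r_m$ be the propensity and outcome errors, measured as in Corollary 1. The same argument gives
$$\mathbb E\,\mathrm{TV}(q_{\rm fe},q_{\rm or})\le C\sqrt n\,(r_er_m+r_e\bar s_n+r_m\bar s_n).\tag{4}$$
If the prior is supported on a $p$-dimensional space, the posterior covariance of $(\theta(X_i))_i$ has rank at most $p$ and norm at most $1/\omega$. Hence $\sum_is_i^2\le p/\omega$. For bounded outcomes and sup-norm errors at most $r_n$, (2) gives the bound $C(\sqrt n\,r_n^2+\sqrt p\,r_n)$, with no condition on the design.

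**Practical implications.** Write $\epsilon=\mathrm{TV}(q_{\rm fe},q_{\rm or})$. For every real functional of $\theta$, even a data-dependent one, the feasible $u$-quantile lies between the oracle $(u-\epsilon)$- and $(u+\epsilon)$-quantiles.

### 5.2 Minimax optimality

Could another procedure reproduce the oracle posterior more accurately? We consider the DR loss with the given nuisance estimate $(\hat e,\hat m_0,\hat m_1)=(\frac12,0,0)$. For $r_e\le\frac14$ and $r_m\le\frac12$, let $\mathcal P$ contain all laws with
$$X\sim\mathrm{Unif}[0,1]^d,\qquad Y\in\{-1,1\},\qquad\|e-\tfrac12\|_\infty\le r_e,\qquad\max_a\|m_a\|_\infty\le r_m.$$
Define
$$\mathcal R_n=\inf_{\hat q}\sup_{P\in\mathcal P}\mathbb E_P\,\mathrm{TV}(\hat q,q_{\rm or}).$$
Here $\hat q$ ranges over all data-dependent distributions, and $q_{\rm or}$ uses the nuisances of $P$. Let $P^0\in\mathcal P$ be the law with nuisances $(\frac12,0,0)$. Let $\Sigma$ be the covariance matrix of $(\theta(X_i))_i$ under its oracle posterior.

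**Theorem 2 (Lower bound for all procedures).** *For every prior satisfying (A1),*
$$\mathcal R_n\ge c(\omega)\,\mathbb E_{P^0}\min\Big\{1,\ r_er_m\sqrt{\mathbf 1^\top\Sigma\mathbf 1}+(r_e+r_m)\sqrt{\operatorname{tr}\Sigma}\Big\}.$$

**Corollary 2 (Exact rate).** *Let $(\varphi_j)$ be a uniformly bounded orthonormal basis of $L^2[0,1]^d$ with $\varphi_1=1$. For $\alpha>0$, let $\pi$ be the law of $\sum_jj^{-1/2-\alpha/d}N_j\varphi_j$, where the $N_j$ are independent standard normal variables. For all large $n$, uniformly in $r_e$ and $r_m$,*
$$\mathcal R_n\asymp\sup_{P\in\mathcal P}\mathbb E_P\mathrm{TV}(q_{\rm fe},q_{\rm or})\asymp\min\Big\{1,\ \sqrt n\,r_er_m+(r_e+r_m)\,n^{\frac d{4\alpha+2d}}\Big\}.$$

*Proof.* See Appendix A.3 for both results. ∎

Take $r_e=r_m=r_n$. If $\alpha\ge d/2$, then $r_n=o(n^{-1/4})$ is necessary and sufficient for uniform merging. If $\alpha<d/2$, the exact condition is the stronger $r_n=o(n^{-d/(4\alpha+2d)})$. Thus (1) does not extend to the entire posterior without an additional term, and no other procedure avoids that term.

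### 5.3 Arbitrary priors and losses

We now drop (A1)–(A3) and let $\theta$ range over any measurable space. Put
$$g=\omega\{\ell(O;\theta,\eta_0)-\ell(O;\theta^\star,\eta_0)\},\qquad\delta=\omega\{\ell(O;\theta,\eta)-\ell(O;\theta^\star,\eta)\}-g.$$
Let $D=D(\theta)\in[0,\infty)$ be a measurable discrepancy from $\theta^\star$. Assume that, for constants $b\ge0$ and $v,\varepsilon>0$, the following hold for all $\theta$ and all $\eta\in\mathcal H$.

**(B1) (Oracle loss).** $\mathbb Eg\le BD^2$ and $\log\mathbb Ee^{-2g}\le-2D^2$.

**(B2) (Nuisance perturbation).** $|\mathbb E\delta|\le bD+vD^2$, and $\log\mathbb Ee^{\lambda(\delta-\mathbb E\delta)}\le\lambda^2v^2D^2$ for $|\lambda|\le1/v$.

**(B3) (Prior mass).** $n\varepsilon^2\ge1$, and $\pi(D\le j\varepsilon)\le e^{jn\varepsilon^2}\pi(D\le\varepsilon)$ for all integers $j\ge1$.

The last inequality follows from the usual condition $\pi(D\le\varepsilon)\ge e^{-n\varepsilon^2}$. It therefore allows sparse, tree-based and hierarchical priors.

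**Theorem 3 (Stability for arbitrary priors).** *Under (B1)–(B3),*
$$\mathbb E\,\mathrm{TV}(q_{\rm fe},q_{\rm or})\le C(B,K)\,(n\varepsilon b+n\varepsilon^2v).$$

*Proof.* See Appendix A.4. ∎

■ **Example 1 (DR-learner).** Suppose that $Y$ and all $\theta$ are uniformly bounded, $\omega$ is a sufficiently small constant, and the sup-norm nuisance errors are at most $r$. Hoeffding's lemma, applied given $X$, yields (B1) with $D=c\|\theta-\theta^\star\|_2$ and $c\le1$. Since $\delta=-\omega(\hat Z-Z)(\theta-\theta^\star)(X)$, (B2) holds with $b=Cr^2$ and $v=Cr$. The resulting bound is
$$C\,n\varepsilon\,r(r+\varepsilon).\tag{5}$$
This has the form of (3), multiplied by $\sqrt n\,\varepsilon$.

**Proposition 1 (The extra factor is necessary).** *Let $n^{-1/2}\le\varepsilon\le n^{-1/4}$ and $0<r\le\frac12$. In the preceding example, there are instances with prior supported on $\{\|\theta-\theta^\star\|_\infty\le\varepsilon\}$ in which, respectively:*

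*(i) the score bias vanishes and $\mathbb E\,\mathrm{TV}(q_{\rm fe},q_{\rm or})\ge c\min\{1,n\varepsilon^2r\}$;*

*(ii) $\mathbb E\,\mathrm{TV}(q_{\rm fe},q_{\rm or})\ge c\min\{1,n\varepsilon r^2\}$.*

*Proof.* See Appendix A.4. ∎

So (5) is sharp in this range. Taking $\varepsilon=n^{-1/4}$ and $r=n^{-1/2}$ in (i), the posteriors stay apart although the right side of (3) tends to zero. Hence (A1) cannot be dropped from Theorem 1.

### 5.4 Fixed dimension and projections

**Proposition 2.** *(a) Assume the hypotheses of the finite-dimensional result [1, Theorem 2], except for its oracle BvM assumption. With $B_0$ the fixed ball around $\theta^\star$ used there,*
$$\mathrm{TV}(q_{\rm fe},q_{\rm or})\le O_P(\sqrt n\,r_n^2+r_n)+q_{\rm or}(B_0^c)+q_{\rm fe}(B_0^c).$$

*(b) Consider an orthogonal pseudo-outcome loss satisfying (A3), with $\|\rho_{\hat\eta^{(-k)}}\|_\infty\le r_n$ for all $k$. Suppose that $T(\theta)\in\mathbb R^m$ and the evaluations of $\theta$ are jointly Gaussian under $\pi$. Then the induced posteriors of $T$ satisfy*
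$$\mathbb E\,\mathrm{TV}(q_{\rm fe}^T,q_{\rm or}^T)\le C(B,\omega,K)\,(\sqrt n\,r_n^2+\sqrt m\,r_n).$$

*Proof.* See Appendix A.5. ∎

Under the assumptions of [1], both tail masses in (a) tend to zero, so (a) implies its finite-dimensional bound. For Gaussian process priors and pseudo-outcome losses, (b) gives its projection bound without the BvM and center-shift assumptions.

**Conclusion:** For a function-valued estimand, nuisance error interacts with the posterior's own uncertainty. Under log-concavity, this interaction costs $\sqrt n\,r_n\bar s_n$, and for Gaussian series priors the plug-in posterior is rate optimal. Without log-concavity, the cost can be polynomially larger.

## A Proofs

### A.1 Log-concave measures

We use three standard facts.

**(F1)** Log-concavity of a probability measure is preserved by linear maps and by reweighting with an integrable log-concave function [18].

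**(F2)** A real log-concave variable $T$ with mean zero and variance one satisfies $P(|T|>t)\le Ce^{-ct}$ with universal constants [18]. It also satisfies $\mathrm{Var}\,G(T)\le12E[G'(T)^2]$ for $C^1$ functions $G$ [19]. The tail bound implies $EU^4\le C(EU^2)^2$ for every real log-concave $U$.

**(F3)** Let $p\propto e^{-U}\nu$, where $\nu$ is log-concave and $U$ is $a$-strongly convex. Then, for $C^1$ functions $G$ and $\log(dp'/dp)$ [20],
$$\mathrm{Var}_pG\le\frac1aE_p|\nabla G|^2,\qquad\mathrm{KL}(p'\|p)\le\frac1{2a}E_{p'}\Big|\nabla\log\frac{dp'}{dp}\Big|^2.$$
For degenerate $\nu$, apply these inequalities on its affine hull. In particular, the covariance of $p$ is at most $I/a$.

**Lemma 1 (Linear tilts).** *Let $p$ be log-concave and $H$ linear, with $e^H$ integrable. Put $p_H\propto e^Hp$ and $s^2=\mathrm{Var}_pH$. With universal constants,*
$$c\min\{1,s\}\le\mathrm{TV}(p,p_H)\le Cs.$$
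*Moreover, $E_p(dp_H/dp)^2\le2$ if $s\le c_0$, for a universal $c_0>0$.*

*Proof.* Assume $s>0$. Put $T=(H-E_pH)/s$ and $p_t\propto e^{tT}p$. For small $t$, Jensen's inequality and (F2) give
$$E_p(dp_t/dp)^2\le E_pe^{2tT}\le1+Ct^2.$$
This proves the last claim. It also proves the upper bound, which is trivial for $s>c_0$.

By (F2), $dp_t/dp=1+tT+O(t^2)$ in $L^1(p)$, and $E_p|T|\ge(E_pT^4)^{-1/2}\ge c$. Hence $\mathrm{TV}(p,p_t)\ge ct$ for small $t$. Finally, $\mathrm{TV}(p,p_t)=\sup_z\{p_t(T>z)-p(T>z)\}$ is nondecreasing in $t\in[0,s]$. ∎

The next lemma is the main step. Its coefficients $\xi_i$ may depend on the same observations as the measure $q$.

**Lemma 2 (Decoupling).** *Let $O_1,\dots,O_n$ be independent, and let $\nu$ be a fixed log-concave probability measure on $\mathbb R^n$. Let $u_i=u_i(\cdot\,;O_i)$ be $C^1$ and $a$-strongly convex, with derivative $\dot u_i$, and put $q(df)\propto e^{-\sum_iu_i(f_i)}\nu(df)$. Let $\xi_i$ and $M_i\ge1$ be functions of $O_i$ such that*
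$$\mathbb E\xi_i=0,\quad|\xi_i|\le\rho_iM_i,\quad\mathbb EM_i^4\le B^4,\quad|\dot u_i(t)-c_i(t)|\le L(M_i+\gamma|t-t_i|).$$
*Here $\rho_i$, $t_i$, $\gamma\in\{0,1\}$ and the continuous functions $c_i$ are deterministic. Put $\sigma_i^2=\mathrm{Var}_qf_i$ and $s_i^2=\sigma_i^2+\gamma(E_qf_i-t_i)^2$. Then*
$$\mathbb E\,\mathrm{Var}_q\Big(\sum_i\xi_if_i\Big)\le C(a,L,B)\sum_i\rho_i^2\,\mathbb E[M_i^4s_i^2].$$

*Proof.* First suppose that the $M_i$ are bounded. Normalize $u_i(t_i)=0$, and let $\mathcal Z(O)$ be the normalizing constant of $q$. It is bounded above and away from zero, uniformly in $O$.

Given $O$, draw $(f,\tilde f)$ from $Q=q\otimes q$. In this proof, $\mathbb E$ also averages over these draws. Put
$$y_i=f_i-\tilde f_i,\qquad H=\sum_i\xi_iy_i,\qquad\mathcal G_i=\sigma(f,\tilde f,O_{-i}).$$
The quantity to be bounded is $\frac12\mathbb EH^2$, which is finite by (F3). By Bayes' formula, the law of $O_i$ given $\mathcal G_i$ is proportional to
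$$e^{-u_i(f_i;o)-u_i(\tilde f_i;o)}\,\mathcal Z(o,O_{-i})^{-2}\,P_i(do).\tag{6}$$
Therefore $\phi_i:=\mathbb E[\xi_i\mid\mathcal G_i]$ depends only on $O_{-i}$ and the two coordinates $f_i,\tilde f_i$. It is bounded, symmetric and $C^1$ in these coordinates. Differentiation under the integral is allowed because $u_i$ and $\dot u_i$ are locally bounded, uniformly in $o$.

**Step 1 (Conditional centering).** Both $y_i$ and $H-\xi_iy_i$ are $\mathcal G_i$-measurable. Thus
$$\mathbb E[(\xi_i-\phi_i)y_iH]=\mathbb E[(\xi_i^2-\phi_i^2)y_i^2]\le2\mathbb E[\xi_i^2\sigma_i^2].$$
Put $G=\sum_i\phi_iy_i$. Summing over $i$ and using $GH\le(G^2+H^2)/2$ gives
$$\mathbb EH^2\le4\sum_i\mathbb E[\xi_i^2\sigma_i^2]+\mathbb EG^2.\tag{7}$$

**Step 2 (Poincaré inequality).** Given $O$, the function $G$ changes sign when $f$ and $\tilde f$ are swapped, so $E_QG=0$. Only its $i$th summand depends on $f_i$. By (F3) for $Q$ and symmetry,
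$$\mathbb EG^2\le\frac4a\sum_i\Big(\mathbb E\phi_i^2+\mathbb E[y_i^2(\partial_{f_i}\phi_i)^2]\Big).\tag{8}$$

**Step 3 (The derivative term).** Differentiating (6) gives
$$\partial_{f_i}\phi_i=-\mathrm{Cov}\big(\xi_i,\ \dot u_i(f_i)-c_i(f_i)\mid\mathcal G_i\big).$$
By Cauchy–Schwarz, Jensen's inequality and $M_i\ge1$,
$$(\partial_{f_i}\phi_i)^2\le2L^2\rho_i^2\,\mathbb E[M_i^4\mid\mathcal G_i]\,\{1+\gamma(f_i-t_i)^2\}.$$
By Cauchy–Schwarz and (F1)–(F3), $\gamma E_Q[y_i^2(f_i-t_i)^2]\le C\sigma_i^2s_i^2\le Cs_i^2/a$. Use the tower property for $\mathcal G_i$, and then condition on $O$, to obtain
$$\mathbb E[y_i^2(\partial_{f_i}\phi_i)^2]\le C\rho_i^2\,\mathbb E[M_i^4s_i^2].\tag{9}$$

**Step 4 (Resampling one observation).** Replace $O_i$ by an independent copy, and mark the resulting objects with a prime. The function $\phi_i$ is unchanged. Since $\xi_i$ is centered and independent of the new sample,
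$$\mathbb E\phi_i^2=\mathbb E[\xi_iE_Q\phi_i]=\mathbb E[\xi_i(E_Q\phi_i-E_{Q'}\phi_i)].$$
Let $h^2(p,p')=\int(\sqrt{dp}-\sqrt{dp'})^2$. Cauchy–Schwarz gives
$$|E_Q\phi_i-E_{Q'}\phi_i|\le h(Q,Q')\,(2E_Q\phi_i^2+2E_{Q'}\phi_i^2)^{1/2}.$$
Both $E_Q\phi_i^2$ and $E_{Q'}\phi_i^2$ have expectation $\mathbb E\phi_i^2$. Apply Cauchy–Schwarz again and use $h^2(Q,Q')\le2h^2(q,q')$. This yields
$$\mathbb E\phi_i^2\le8\,\mathbb E[\xi_i^2h^2(q,q')].$$

The ratio $w=dq/dq'$ depends only on $f_i$, whose law under $q'$ is log-concave. By (F2),
$$h^2(q,q')\le2\mathrm{Var}_{q'}\sqrt w\le6\sigma_i'^2\,E_q(\dot u_i(f_i)-\dot u_i'(f_i))^2\le C\{\sigma_i'^2(M_i^2+M_i'^2)+s_i^2\}.$$
The last step uses $\sigma_i'^2\le1/a$. The pair $(M_i',\sigma_i')$ is independent of $M_i$ and has the law of $(M_i,\sigma_i)$. Consequently,
$$\mathbb E\phi_i^2\le C\rho_i^2\{B^4\mathbb E\sigma_i^2+B^2\mathbb E[M_i^2\sigma_i^2]+\mathbb E[M_i^2s_i^2]\}\le C\rho_i^2\,\mathbb E[M_i^4s_i^2].$$
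Together with (7)–(9), this proves the bounded case.

**Step 5 (Truncation).** In general, condition each $O_i$ on $M_i\le R$ and recenter $\xi_i$. The recentering constants tend to zero as $R\to\infty$. Hence the hypotheses hold for large $R$ with $2\rho_i$ in place of $\rho_i$. Multiply the resulting inequality by $P(\max_iM_i\le R)$ and apply Fatou's lemma. ∎

### A.2 Proof of Theorem 1

The density $dq_{\rm fe}/dq_{\rm or}$ depends only on $f=(\theta(X_i))_i$. Total variation is therefore unchanged when we pass to the laws of $f$, which we now do. Put
$$a=\omega\kappa,\quad t_i=\theta^\star(X_i),\quad u_i=\omega l(O_i;\cdot,\eta_0),\quad\Delta_i=\Delta_{\hat\eta_i}(O_i;t_i),\quad\xi_i=\Delta_i-b_i.$$
The last assertion of the theorem follows from (F3).

**Step 1 (The linear perturbation).** Fix $k$. Condition on all covariates, all observations outside $I_k$, and any randomness used to fit $\hat\eta^{(-k)}$. The observations in $I_k$ remain independent. Their $\xi_i$ are centered and satisfy $|\xi_i|\le(1+B)\rho_iM_i$.

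Absorb the *oracle* factors $e^{-u_j}$, $j\notin I_k$, into the prior and marginalize to the coordinates in $I_k$. By (F1), this gives a fixed log-concave measure $\nu$. Lemma 2 applies with $\gamma=1$ and $c_i=0$. For a pseudo-outcome loss, it applies with $\gamma=0$ and $c_i(t)=\omega(t-t_i)$.

Let $V=\mathrm{Var}_{q_{\rm or}}(\omega\sum_i\Delta_if_i)$. Then
$$V\le(K+1)\omega^2\Big\{\mathrm{Var}_{q_{\rm or}}\sum_ib_if_i+\sum_k\mathrm{Var}_{q_{\rm or}}\sum_{i\in I_k}\xi_if_i\Big\}.$$
Thus $\mathbb EV$ is bounded by the right side of (2). No independence between the $K$ fold terms is needed.

**Step 2 (The nonlinear remainder).** Define $\tilde q\propto e^{-\omega\sum_i\Delta_if_i}q_{\rm or}$. For a pseudo-outcome loss, $\tilde q=q_{\rm fe}$ and this step is unnecessary. Otherwise, (A3) gives
$$|\partial_i\log(d\tilde q/dq_{\rm fe})|\le\omega\rho_iM_i|f_i-t_i|.$$
On $\{V\le c_0^2\}$, Lemma 1, Cauchy–Schwarz and (F2) yield
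$$E_{\tilde q}(f_i-t_i)^2\le\{2E_{q_{\rm or}}(f_i-t_i)^4\}^{1/2}\le Cs_i^2.$$
By Pinsker's inequality and (F3) for $q_{\rm fe}$, on this event
$$\mathrm{TV}(\tilde q,q_{\rm fe})^2\le C\sum_i\rho_i^2M_i^2s_i^2.$$

**Step 3 (Combining the bounds).** Lemma 1 gives $\mathrm{TV}(q_{\rm or},\tilde q)^2\le CV$. On $\{V>c_0^2\}$, every squared total variation distance is at most $V/c_0^2$. Hence, in all cases,
$$\mathrm{TV}(q_{\rm fe},q_{\rm or})^2\le CV+C\sum_i\rho_i^2M_i^2s_i^2.$$
Taking expectations proves (2). ∎

### A.3 Proofs of Theorem 2 and Corollary 2

**Step 1 (Alternatives).** Put $S=2A-1$, $u=2r_e$ and $v=r_m/2$. Divide $[0,1]^d$ into $N$ cells of equal volume. Let $\lambda(x)$ be an independent uniform sign on each cell. For $w\in\{-1,1\}$, define $P^{w,\lambda}\in\mathcal P$ by
$$P^{w,\lambda}(S,Y\mid X)=\tfrac14(1+wu\lambda S)(1+Ym),\qquad m=v(\lambda-wuS),$$
where $\lambda=\lambda(X)$. Averaging over this sign gives $\frac14$, which is the conditional law under $P^0$.

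Let $\mathcal E$ be the event that all $X_i$ lie in different cells. It has probability at least $1-n^2/N$. On $\mathcal E$, the data have the same law under either mixture as under $P^0$. Given the data, the signs $\lambda(X_i)$ are then independent, with probabilities
$$\tfrac12(1+wu\lambda S_i)(1+Y_im)\ge\tfrac18.\tag{10}$$

**Step 2 (Oracle pseudo-outcomes).** Under $P^0$ and $P^{w,\lambda}$, these are respectively
$$Z^0=2SY,\qquad Z^w=-2wuv+\frac{2S(Y-m)}{1+wu\lambda S}.$$
Since $(1+Ym)(Y-m)=Y(1-m^2)$, (10) gives
$$\mathbb E[Z^w\mid S,Y]=-2wuv+2SY\{1-v^2(1+u^2)\}.$$
So the conditional means $\mu^w$ of the vectors $\zeta^w=(Z_i^w-Z_i^0)_i$ satisfy $\mu^{+1}-\mu^{-1}=-4uv\mathbf 1$.

The two possible values of $Z^w$ differ in absolute value by
$$\frac{4\,|v(1+u^2)+wuSY|}{1-u^2},$$
which is at least $4(u+v)$ when $w=SY$. Hence $\sum_w\mathrm{Var}(\zeta_i^w\mid\text{data})\ge c(u+v)^2$ for each $i$.

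The matrix $\Sigma$ is a function of the data. With $L_w=|\Sigma^{1/2}\zeta^w|$, conditional independence gives, on $\mathcal E$,
$$\sum_w\mathbb E[L_w^2\mid\text{data}]\ge8u^2v^2\,\mathbf 1^\top\Sigma\mathbf 1+c(u+v)^2\operatorname{tr}\Sigma.\tag{11}$$

**Step 3 (Separation).** Independent centered vectors $U_i$ satisfy
$$\mathbb E\Big|\sum_iU_i\Big|^4\le3\Big(\sum_i\mathbb E|U_i|^2\Big)^2+\sum_i\mathbb E|U_i|^4.$$
Together with (10), this gives $\mathbb E[L_w^4\mid\text{data}]\le C\,\mathbb E[L_w^2\mid\text{data}]^2$. By the Paley–Zygmund inequality, $L_w^2$ is at least half its conditional mean with conditional probability at least $c$.

The oracle posteriors satisfy $q^w\propto e^{\omega\langle\zeta^w,f\rangle}q^0$. Lemma 1 therefore gives, on $\mathcal E$,
$$\mathbb E[\mathrm{TV}(q^0,q^w)\mid\text{data}]\ge c\min\{1,\mathbb E[L_w^2\mid\text{data}]^{1/2}\}.$$
For any $\hat q$, the triangle inequality and Step 1 give
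$$2\sup_{P\in\mathcal P}\mathbb E_P\mathrm{TV}(\hat q,q_{\rm or})\ge\mathbb E[1_{\mathcal E}\mathrm{TV}(q^0,q^w)].$$
Sum over $w$, use (11), and let $N\to\infty$. This proves Theorem 2. ∎

*Proof of Corollary 2.* Put $J=\lceil n^{d/(2\alpha+d)}\rceil$, so that $J=o(n)$ and $J^{-2\alpha/d}\asymp J/n$.

**Lower bound.** Let $\Gamma$ be the prior covariance of $f$. Then $\omega\Sigma=I-(I+\omega\Gamma)^{-1}$, which is increasing in $\Gamma$. Since $\Gamma\succeq\mathbf 1\mathbf 1^\top$, we have $\mathbf 1^\top\Sigma\mathbf 1\ge cn$.

Let $\Phi=(\varphi_j(X_i))_{i\le n,j\le J}$. Then $\Gamma\succeq J^{-1-2\alpha/d}\Phi\Phi^\top$, and
$$\mathbb E\|\Phi^\top\Phi/n-I\|_F^2\le CJ^2/n=o(J).$$
With probability tending to one, at least $J/2$ eigenvalues of $\Phi^\top\Phi$ therefore exceed $n/2$. On that event $\operatorname{tr}\Sigma\ge cJ$. Apply Theorem 2.

**Upper bound.** By (4), it suffices to show that $\bar s_n^2\le CJ/n$. Consider the auxiliary model $\theta\sim\pi$, $Y_i'=\theta(X_i)+\mathcal N(0,1/\omega)$. Its posterior variance of $\theta(X_1)$ is $s_1^2$, and this depends only on the covariates. Thus $\mathbb Es_1^4\le\mathbb E(\theta(X_1)-\hat\theta)^4$ for every estimator $\hat\theta$ in this model. Take
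$$\hat\theta=\frac1{n-1}\sum_{i\ge2}k(X_1,X_i)Y_i',\qquad k(x,x')=\sum_{j\le J}\varphi_j(x)\varphi_j(x').$$
Given $(\theta,X_1)$, the summands are i.i.d. Their mean is the series for $\theta(X_1)$ truncated at $J$. The truncation error has fourth moment $O(J^{-4\alpha/d})$.

Moreover, $\|k(x,\cdot)\|_2^2\le CJ$, $\|k(x,\cdot)\|_4^4\le CJ^3$ and $\sup_xE_\pi\theta(x)^4<\infty$. By the fourth-moment inequality of Step 3 and Cauchy–Schwarz, the centered average has fourth moment $O(J^2/n^2+J^3/n^3)$. Hence $\mathbb Es_1^4\le CJ^2/n^2$. ∎

### A.4 Proofs of Theorem 3 and Proposition 1

**Lemma 3.** *If $q\propto e^{-W}p$, then $\mathrm{TV}(p,q)\le\frac12(E_p|W|+E_q|W|)$.*

*Proof.* We have $\mathrm{TV}(p,q)\le\mathrm{TV}(p\otimes q,q\otimes p)$. Apply $|x-y|\le\frac12(x+y)|\log(x/y)|$ to the two product densities. This bounds the distance by $\frac12E_{p\otimes q}|W(\theta)-W(\theta')|$. ∎

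*Proof of Theorem 3.* Since $n\varepsilon^2\ge1$, we may assume that $b\le\varepsilon$ and $v\le1/(16K)$. Put $V=\sum_ig(O_i;\theta)$ and $W=\sum_i\delta(O_i;\theta,\hat\eta_i)$. The two posteriors are $q_t\propto e^{-V-tW}\pi$ for $t\in\{0,1\}$.

**Step 1 (Exponential moments).** Write $W=\bar W+U$, where $\bar W$ sums the means of the summands given their respective training samples. Then $|\bar W|\le n(bD+vD^2)$. Hölder's inequality across folds and (B2) give
$$\mathbb Ee^{\lambda U}\le e^{K\lambda^2v^2nD^2},\qquad|\lambda|\le1/(Kv).$$
Let $\lambda_0=1/(16Kv)\ge1$ and $F=\lambda_0|U|+nD^2/4$. By Cauchy–Schwarz and (B1),
$$\mathbb Ee^{F-V-tW}\le e^{n(\varepsilon D+5D^2/16)}\big(\mathbb Ee^{4\lambda_0|U|}\big)^{1/2}\big(\mathbb Ee^{-2V}\big)^{1/2}\le2e^{n\varepsilon^2-nD^2/4}.$$

**Step 2 (Localization).** Let $\pi_\varepsilon=\pi(D\le\varepsilon)$, which is positive by (B3). Summing over shells,
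$$\int e^{-nD^2/4}d\pi\le\pi_\varepsilon\sum_{j\ge1}e^{n\varepsilon^2\{j-(j-1)^2/4\}}\le\pi_\varepsilon e^{Cn\varepsilon^2}.$$
Restricting the normalizing integral to $\{D\le\varepsilon\}$ and using Jensen's inequality gives
$$\mathbb E\log\int e^{-V-tW}d\pi\ge\log\pi_\varepsilon-(B+2)n\varepsilon^2.$$
Also by Jensen's inequality,
$$E_{q_t}F\le\log\int e^{F-V-tW}d\pi-\log\int e^{-V-tW}d\pi.$$
Taking expectations and using Step 1, we obtain $\mathbb EE_{q_t}F\le Cn\varepsilon^2$.

**Step 3 (Combining the bounds).** It follows that $\mathbb EE_{q_t}|U|\le Cvn\varepsilon^2$ and $\mathbb EE_{q_t}D^2\le C\varepsilon^2$. Hence $\mathbb EE_{q_t}|W|\le C(n\varepsilon b+n\varepsilon^2v)$ for both values of $t$. Apply Lemma 3. ∎

*Proof of Proposition 1.* Let $X$ be uniform on $[0,1]$, $e=\frac12$ and $\hat e=1/\{2(1+r)\}$. Put $n_1=\sum_iA_i$. In both constructions $m_0=m_1=\theta^\star=0$, and (B3) holds because $D\le\varepsilon$ on the support of the prior.

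(i) Let $Y$ be $A$ times an independent uniform sign, and let $\hat m_0=\hat m_1=0$. Then $Z=2Y$ and $\hat Z=(1+r)Z$, so the score bias is zero. The prior is a mixture of the zero function and a function taking independent uniform values $\pm\varepsilon$ on $2n^2$ equal cells.

If the $X_i$ lie in different cells, the oracle log-odds of the second component are
$$\Lambda_{\rm or}=\Lambda_0-n\omega\varepsilon^2/2+n_1\log\cosh(2\omega\varepsilon),$$
where $\Lambda_0$ denotes the prior log-odds. The feasible log-odds have $2\omega(1+r)\varepsilon$ inside the hyperbolic cosine. Choose the constant $\Lambda_0$ so that $\Lambda_{\rm or}=(n_1-n/2)\log\cosh(2\omega\varepsilon)$.

With probability at least $c$, the cells are different and $0\le n_1-n/2\le\sqrt n$. On this event,
$$0\le\Lambda_{\rm or}\le2\omega^2,\qquad\Lambda_{\rm fe}-\Lambda_{\rm or}\ge n\omega\varepsilon r\tanh(2\omega\varepsilon)\ge cn\varepsilon^2r.$$
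The posterior masses of the second component thus differ by at least $c\min\{1,n\varepsilon^2r\}$.

(ii) Let $Y=0$, $\hat m_1=r$ and $\hat m_0=0$. Let $\pi$ be uniform on the two constants $\pm\varepsilon$. Then $Z=0$ and $\hat Z=r-2r(1+r)A$, so the distance equals $\frac12|\tanh(\omega\varepsilon\sum_i\hat Z_i)|$. With probability at least $\frac12$, we have $n_1\ge n/2$ and hence $\sum_i\hat Z_i\le-nr^2$. ∎

### A.5 Proof of Proposition 2

(a) We may assume $\sqrt n\,r_n^2\le1$. The hypotheses of [1, Theorem 2], with Steps 1, 2 and 6 of its proof, give the following facts without using the oracle BvM assumption.

- With probability tending to one, both empirical Hessians on $B_0$ lie between $cI$ and $O_P(1)I$. They differ uniformly by $O_P(r_n)$.
- The two gradients at $\theta^\star$ differ by $O_P(r_n^2+r_n/\sqrt n)$.
- The oracle minimizer is within $O_P(n^{-1/2})$ of $\theta^\star$. Hence both gradients at $\theta^\star$ are $O_P(n^{-1/2})$.

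Put $z=\sqrt n(\theta-\theta^\star)$. On $B_0$, either total loss, centered at $\theta^\star$, lies between $c|z|^2-O_P(1)|z|$ and $O_P(1)(|z|+|z|^2)$. The prior density is bounded above and below near $\theta^\star$. The rest of $B_0$ contributes exponentially little because the prior is proper. Hence $|z|^2$ has mean $O_P(1)$ under either posterior conditioned on $B_0$.

On $B_0$, the log-density ratio $W$, normalized by $W(\theta^\star)=0$, satisfies
$$|W|\le O_P(\sqrt n\,r_n^2+r_n)|z|+O_P(r_n)|z|^2.$$
Apply Lemma 3 to the conditioned posteriors and add the two masses outside $B_0$.

(b) Use the notation of Appendix A.2. Under $q_{\rm or}$, the pair $(T,f)$ is Gaussian, with covariance depending only on the covariates. Passing to $q_{\rm fe}$ preserves this covariance and shifts the mean of $T$ by $-\omega\,\mathrm{Cov}(T,f)\Delta$. Therefore
$$\mathrm{KL}(q_{\rm fe}^T\|q_{\rm or}^T)=\tfrac12\omega^2\Delta^\top\Gamma_T\Delta,\qquad\Gamma_T=\mathrm{Cov}(f,T)\,\mathrm{Cov}(T)^+\,\mathrm{Cov}(T,f).$$
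The matrix $\Gamma_T$ has rank at most $m$ and satisfies $0\preceq\Gamma_T\preceq\mathrm{Cov}(f)\preceq I/\omega$.

Split $\Delta$ into its bias and its $K$ centered fold components. The bias contributes at most $nB^2r_n^4/\omega$ to the quadratic form. Under the conditioning of Appendix A.2, each fold contributes at most $B^2r_n^2\operatorname{tr}\Gamma_T\le B^2r_n^2m/\omega$ in expectation. Combining the $K+1$ terms by Cauchy–Schwarz and applying Pinsker's inequality proves the claim. ∎

## B Limitations

Our results concern exact posteriors at a fixed learning rate. They transfer posterior statements from the oracle, but they do not show that the oracle's credible sets have frequentist coverage. Theorem 1 needs a strongly convex loss, and outside the pseudo-outcome case its spread includes the oracle's bias. Theorem 3 needs exponential moments and, typically, a small learning rate. The minimax rate is matched for the DR loss with the priors of Corollary 2. For other log-concave priors, Theorem 2 involves the spread under $P^0$, which need not equal the largest spread over $\mathcal P$. We prove sharpness of (5) only for $\varepsilon\le n^{-1/4}$.
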